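\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\I}{\mathcal{I}_d}
\newcommand{\Nb}{\mathcal{N}}

\title{\LARGE\bf Small-Gain Design of Quantization Parameters for Networks of Switched Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Liu, Swikir, and Zamani on compositional verification of initial-state opacity. The theorem states that, in a finite network satisfying a cyclic small-gain condition, the local quantization parameters can meet the requirements of the subsystems and of their interconnection at once. The proof follows a single non-increasing sequence, in which every subsystem with some slack gives up half of it. No fixed point theorem, path of strict decay, or enlargement of the gains is needed. After finitely many steps the sequence yields positive parameters, with the local precisions within any prescribed positive bounds. Two examples illustrate the construction.
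\end{abstract}

\section{Introduction}

A system is initial-state opaque if its outputs never reveal that it started in a secret state. For networks of discrete-time switched systems, Liu, Swikir, and Zamani \cite{LSZ,LSZlong} proposed to check an approximate form of this property on an interconnection of finite abstractions; see also \cite{LZ}. Their construction places two competing demands on each abstraction. It must tolerate the errors of its neighbors, and this tolerance must leave room for a state grid of positive mesh. The main result \cite[Theorem 20]{LSZ} says that the demands are compatible whenever every cycle of gains is smaller than the identity.

The difficulty is to find a \emph{point of strict decay} of the gain operator $\Gamma$, that is, a positive vector which $\Gamma$ decreases in every component. There are two established ways to do so. The first, which to the best of our knowledge is the one taken in \cite{LSZlong}, invokes the theorem of Dashkovskiy, R\"uffer, and Wirth \cite[Theorem 5.2]{DRW}. That theorem supplies an unbounded path of such points and rests on the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma. Its numerical counterparts are simplicial and homotopy algorithms \cite{RW,GW}.

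The second way is elementary and starts from the closure
\begin{align}\label{closure}
Q(b)=\max\{b,\Gamma(b),\ldots,\Gamma^{N-1}(b)\}
\end{align}
of Karafyllis and Jiang \cite{KJ}; see also \cite{Reig}, and \cite{Ger} for a recent treatment of non-strict inequalities on graphs. Deleting cycles from walks shows that $\Gamma(Q(b))\le Q(b)$. This is not enough here, since equality in one component forces a mesh to be zero (see Section~\ref{case}). One therefore also enlarges the gains, as in \cite{LHJ,survey}, proves that the cycle condition survives, and adjusts $b$ to reach the desired precision. Among related results, Kawan and Zamani \cite{KZ} obtain points of decay for infinite networks as fixed points of an augmented operator. Baldan et al.\ \cite[Corollary A.6]{BGKW} obtain strictly decreased points under a non-expansiveness hypothesis, which gain operators need not satisfy.

In this note, one iteration provides both the strict inequality and the desired precision. It starts at the prescribed bounds. A component that exceeds its image under $\Gamma$ moves halfway towards that image, and the other components wait. A component that has moved once keeps moving, and the cycle condition prevents any component from waiting forever. Hence all components eventually move together, which is exactly strict decay.

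The ingredients have precedents. Averaging a map with the identity goes back to Krasnosel'skii \cite{Kra}. The cycle-tracing argument that excludes nonzero solutions of $s\le\Gamma(s)$ is standard \cite{DRW,KJ}, \cite[Theorem 6.4]{Rpos}. Interpolation between a point of strict decay and its image is used to build paths in \cite{DRW}. The contribution here is to interpolate component by component, before any such point is known, and thereby to prove that one exists. None of the cited results is assumed in the proofs.

\section{Notation and Preliminaries}

\emph{Notation}: We write $[1;N]=\{1,\ldots,N\}$. For $s,t\in\R^N$, the relations $s\le t$ and $s\ll t$ mean that $s_i\le t_i$ and $s_i<t_i$, respectively, for every $i$. Maxima of vectors are componentwise, and a maximum over the empty set is $0$. The class $\KK$ consists of the continuous, strictly increasing bijections of $\R_{\ge0}$. Its identity is $\I$, and $\gamma<\I$ means that $\gamma(r)<r$ for all $r>0$.

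\subsection{Networks of Switched Systems}

Consider $N\ge1$ discrete-time switched systems $\Sigma_i$, and let $\Nb_i\subseteq[1;N]\setminus\{i\}$ index those whose outputs enter $\Sigma_i$. The sets $\Nb_i$ may be empty, and no connectivity is assumed. In \cite[Definition 11 and Theorem 18]{LSZ}, each $\Sigma_i$ is assigned data
\begin{align}\label{data}
\kappa_i\in(0,1),\qquad \alpha_i,\ \overline\alpha_i,\ \rho_i,\ \hat\gamma_i\in\KK,
\end{align}
which come from its output map, its dwell time, and incremental Lyapunov functions of its modes. The constant $\kappa_i$ is a contraction rate, $\rho_i$ and $\hat\gamma_i$ measure the effects of input mismatch and state rounding, and $\alpha_i$ and $\overline\alpha_i$ bound the local simulation function from below and above. The formula for $\overline\alpha_i$ in \cite{LSZ} involves a dwell-time counter. We take the maximum over its finitely many values, so that \eqref{local} below covers all of them. Only the properties listed in \eqref{data} will be used.

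\subsection{Conditions on the Quantization Parameters}

For each subsystem one chooses a precision $\varepsilon_i$, a tolerated input mismatch $\vartheta_i$, a state quantization parameter $\eta_i>0$, and internal input quantization parameters $\phi_{ij}$. The condition for composing the abstractions in \cite[Theorem 12]{LSZ} is
\begin{align}\label{comp}
\alpha_j^{-1}(\varepsilon_j)+\phi_{ij}\le\vartheta_i,\qquad j\in\Nb_i.
\end{align}
The condition for constructing them in \cite[Theorem 18]{LSZ} is
\begin{align}\label{local}
\eta_i\le\min\big\{\hat\gamma_i^{-1}\big((1-\kappa_i)\varepsilon_i-\rho_i(\vartheta_i)\big),\ \overline\alpha_i^{-1}(\varepsilon_i)\big\}.
\end{align}
These two theorems explain the origin of the inequalities; they are neither used nor reproved here. The main theorem asserts that \eqref{comp} and \eqref{local} can be solved jointly for all $i\in[1;N]$.

\section{Design of Quantization Parameters}

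Define the gains
\begin{align}\label{gains}
\gamma_{ij}=\begin{cases}
(1-\kappa_i)^{-1}\rho_i\circ\alpha_j^{-1}, & j\in\Nb_i,\\
0, & j\notin\Nb_i,
\end{cases}
\end{align}
and the operator $\Gamma:\R_{\ge0}^N\to\R_{\ge0}^N$ by
\begin{align*}
\Gamma_i(s)=\max_{j\in\Nb_i}\gamma_{ij}(s_j).
\end{align*}
It is continuous, and $s\le t$ implies $\Gamma(s)\le\Gamma(t)$. The hypothesis is the small-gain condition of \cite[Assumption 19]{LSZ}.

\begin{assumption}\label{sgc}
For all $r\in[1;N]$ and $i_1,\ldots,i_r\in[1;N]$,
\begin{align}\label{cycle}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\cdots\circ\gamma_{i_ri_1}<\I.
\end{align}
\end{assumption}

We first select the precisions.

\begin{proposition}\label{decay}
Let Assumption~\ref{sgc} hold and let $b\in\R_{>0}^N$. There is a vector $\varepsilon$ with $0\ll\varepsilon\le b$ and $\Gamma(\varepsilon)\ll\varepsilon$, such that $\varepsilon_i=b_i$ for at least one $i$.
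\end{proposition}

\begin{proof}
Put $s^0=b$ and
\begin{align}\label{iter}
s_i^{k+1}=\min\Big\{s_i^k,\ \frac{s_i^k+\Gamma_i(s^k)}{2}\Big\}.
\end{align}
These vectors are positive and non-increasing in $k$. Say that $i$ \emph{moves} at step $k$ if $s_i^{k+1}<s_i^k$ or, equivalently, if $\Gamma_i(s^k)<s_i^k$.

\emph{An index that moves keeps moving.} If $i$ moves at step $k$, then $s_i^{k+1}$ lies strictly between $\Gamma_i(s^k)$ and $s_i^k$, so
\begin{align*}
\Gamma_i(s^{k+1})\le\Gamma_i(s^k)<s_i^{k+1}.
\end{align*}

\emph{Every index eventually moves.} It suffices to show that $s=\lim_k s^k$ is zero. Passing to the limit in \eqref{iter} gives $s\le\Gamma(s)$. Thus each $i$ with $s_i>0$ has a neighbor $j$ with $s_i\le\gamma_{ij}(s_j)$, and then $s_j>0$ too. If $s\ne0$, follow such neighbors until an index repeats. This gives a cycle of distinct indices $i_1,\ldots,i_r$ with
\begin{align*}
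0<s_{i_1}\le\gamma_{i_1i_2}\circ\cdots\circ\gamma_{i_ri_1}(s_{i_1}),
\end{align*}
contrary to \eqref{cycle}.

Let $K$ be the step at which the last index starts to move, and put $\varepsilon=s^K$. All indices move at step $K$, so $\Gamma(\varepsilon)\ll\varepsilon$. An index $i$ that first moves at step $K$ still has $\varepsilon_i=b_i$.
\end{proof}

The remaining parameters can now be chosen for each subsystem separately. The following is \cite[Theorem 20]{LSZ}, with positivity and control of the precisions made explicit.

\begin{theorem}\label{main}
Consider data \eqref{data} satisfying Assumption~\ref{sgc}, and let $b\in\R_{>0}^N$. There are positive numbers $\varepsilon_i,\vartheta_i,\eta_i^*,\phi_i^*$, $i\in[1;N]$, such that \eqref{comp} and \eqref{local} hold for every $i$ whenever
\begin{align*}
0<\eta_i\le\eta_i^*,\qquad 0\le\phi_{ij}\le\phi_i^*.
\end{align*}
Moreover, $\varepsilon_i\le b_i$ for all $i$, with equality for at least one $i$.
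\end{theorem}

\begin{proof}
Take $\varepsilon$ from Proposition~\ref{decay}, and put $m_i=\max_{j\in\Nb_i}\alpha_j^{-1}(\varepsilon_j)$. By \eqref{gains},
\begin{align*}
\rho_i(m_i)=(1-\kappa_i)\Gamma_i(\varepsilon)<(1-\kappa_i)\varepsilon_i.
\end{align*}
By continuity, there is $\vartheta_i>m_i$ with $\rho_i(\vartheta_i)<(1-\kappa_i)\varepsilon_i$. The right-hand side of \eqref{local} is then positive; call it $\eta_i^*$. Finally, \eqref{comp} holds whenever $\phi_{ij}\le\phi_i^*:=\vartheta_i-m_i$.
\end{proof}

\begin{remark}
In \cite{LSZ}, the parameters $\eta_i$ and $\phi_{ij}$ are also bounded above by side lengths of the boxes being quantized. Theorem~\ref{main} allows all sufficiently small values, so these bounds can be met as well. Taking $b_1=\cdots=b_N$ makes the network precision $\max_i\varepsilon_i$ equal to any prescribed positive number.
\end{remark}

\begin{remark}
In \eqref{iter}, subsystem $i$ needs only its own value and those of its neighbors. The iteration is stopped as soon as $\Gamma(s^k)\ll s^k$. The limit serves only to prove that this happens, and no bound on the number of steps is claimed.

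The maximum structure and \eqref{cycle} were used only to exclude $s\le\Gamma(s)$ for nonzero $s$ with $0\le s\le b$. Hence Proposition~\ref{decay} holds, with the same proof, for every continuous order-preserving map $\Gamma:\R_{\ge0}^N\to\R_{\ge0}^N$ that has no such $s$. The proposition does not provide the unbounded path of \cite{DRW}, which Theorem~\ref{main} does not need.
\end{remark}

\section{Case Study}\label{case}

Consider first the ring network of \cite[Section VI]{LSZ}, with the data reported there: $\kappa_i=0.1$, $\rho_i=0.06\,\I$, $\hat\gamma_i=1.05\,\I$, and $\alpha_i=\overline\alpha_i=\I$. Every nonzero gain is $\I/15$, so for $b_i=0.25$ the iteration stops at $K=0$. Choosing $\vartheta_i=0.3$ gives $\phi_i^*=0.05$ and $\eta_i^*=0.207/1.05\approx0.197$. As $\vartheta_i$ decreases to $0.25$, these tend to the values $0$ and $0.2$ used in \cite{LSZ}.

Next, consider two subsystems in feedback with $\kappa_i=1/2$, $\alpha_i=\overline\alpha_i=\hat\gamma_i=\I$, $\rho_1(r)=r$, and $\rho_2(r)=r/(4+4r)$. Then
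\begin{align*}
\gamma_{12}(r)=2r,\qquad \gamma_{21}(r)=\frac{r}{2+2r}.
\end{align*}
The nonzero cycle gains are $r/(1+r)$ and $r/(1+2r)$, so Assumption~\ref{sgc} holds. Let $b=(1,1)$.

The closure \eqref{closure} gives $Q(b)=(2,1)$, which exceeds $b$. With these precisions, \eqref{comp} requires $\vartheta_1\ge1$ and \eqref{local} requires $\eta_1\le1-\vartheta_1$, so no positive mesh is possible. Multiplying the gains by a constant $\lambda>1$ destroys \eqref{cycle}, since the cycle gains then have slope $\lambda^2$ at the origin.

Iteration \eqref{iter} works with the gains as they are:
\begin{align*}
\begin{array}{c|c|c|c}
k & s^k & \Gamma(s^k) & \text{moving indices}\\ \hline
0 & (1,\,1) & (2,\,1/4) & 2\\
1 & (1,\,5/8) & (5/4,\,1/4) & 2\\
2 & (1,\,7/16) & (7/8,\,1/4) & 1,\,2
\end{array}
\end{align*}
Thus $\varepsilon=(1,7/16)$. Choosing $\vartheta_1=15/32$ and $\vartheta_2=3$ gives $\eta_1^*=\eta_2^*=1/32$, $\phi_1^*=1/32$, and $\phi_2^*=2$.

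\end{document}
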